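# Newton Barrier Methods in n Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton barrier method of Levin and Ben-Israel solves $F(x)=0$, where $F\ge 0$, by gradient Newton steps for $F$ divided by a power of the distance to the previous iterate. We allow a power of $F$ as well, and show how to choose both powers. If $F$ has a Lipschitz Hessian and satisfies a cone condition at a zero $x^*$ (convexity suffices), then the distance to $x^*$ decreases at every step and $F(x^k)=O(1/k^2)$, uniformly in the dimension. This optimal order is reached with one evaluation of $F$ and $\nabla F$ per step, without line searches or Lipschitz constants. If the power of $F$ is held constant, as originally proposed, the bound holds up to a factor $\log^2 k$. A third choice gives Craig's conjugate gradient method on linear systems. Started near a regular zero of a square nonlinear system, it keeps the conjugate gradient rate, up to an arbitrarily small loss, without ever being restarted.

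*Key words and phrases.* Newton method, Systems of equations, Acceleration, Conjugate gradients

*Mathematics Subject Classification.* Primary 65H10, 65K05; Secondary 65F10, 65J15

## 1 Introduction

A system $f(x)=0$ of $m$ equations in $n$ unknowns can be written as one equation,

$$F(x)=0,\qquad F:=\|f\|^2. \tag{1}$$

Levin and Ben-Israel [18] apply to (1) the Newton step along the gradient, $x\mapsto x-F\,\nabla F/\|\nabla F\|^2$. No Jacobian is inverted, but convergence is slow, because $\nabla F$ vanishes at the solutions. As a remedy they proposed, following [2], to take the $k$th step for the modified function

$$g_k(x):=\frac{F(x)^{\nu_k}}{\|x-x^{k-1}\|^{\alpha_k}}, \tag{2}$$

with $\nu_k=1$ and $\alpha_k$ constant. They named this the **Newton barrier method**, and left open its convergence and the choice of the barrier exponent.

The gradient Newton step for $g_k$ is $-p^k/\|p^k\|^2$, where $p^k:=\nabla\log g_k(x^k)$. The previous step had the same form. If the first step has no barrier, the method is therefore

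$$p^k:=\alpha_k\,p^{k-1}+\nu_k\frac{\nabla F(x^k)}{F(x^k)},\qquad p^{-1}:=0, \tag{3a}$$

$$x^{k+1}:=x^k+h^k,\qquad h^k:=-\frac{p^k}{\|p^k\|^2}. \tag{3b}$$

Thus the barrier is a momentum term. The iteration (3) makes sense for any differentiable $F\ge0$.

Fix $\nu\ge1$ and take

$$\alpha_k:=\frac{k}{k+4\nu}, \tag{4}$$

$$\nu_k:=\text{the point of }[\nu,3\nu]\text{ nearest to }\ -2\alpha_kF(x^k)\,\frac{p^{k-1}\cdot\nabla F(x^k)}{\|\nabla F(x^k)\|^2}. \tag{5}$$

Theorem 1 shows that the error then decreases monotonically and $F(x^k)=O(1/k^2)$, provided that

- the gradient of $F$ points away from a solution, strongly enough for the chosen $\nu$, see (7), and
- $F$ is smooth, with a Lipschitz Hessian, see (9).

The initial point need not be close to the solution, and $F$ need not be convex. The order $1/k^2$ cannot be improved uniformly in $n$, even for linear systems [21]. Theorem 2 treats the constant power $\nu_k=\nu$, at the cost of a factor $\log^2k$.

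The choice $\alpha_k=1$, $\nu_k=\frac12$ turns out to be a conjugate gradient method. Theorem 3 gives its rate near a regular zero of a square nonlinear system. Applications are in § 6.

**Earlier work.** Without a barrier, (3) is Polyak's step [24], whose worst-case order on smooth convex functions is $1/k$ [14]. For convex $F$ the order $1/k^2$ is due to Nesterov [22], and can be reached without line searches or Lipschitz constants [19]. Those methods use auxiliary sequences, but need neither a Lipschitz Hessian nor the minimal value.

Condition (7) is a form of quasar-convexity. For that class, the deterministic method of [15] uses a binary search and loses a logarithm, and the method of [28] is randomized. See also [11], where negative curvature is restricted. For functions with a Lipschitz Hessian and a known minimal value, Theorem 1 dispenses with the search, the logarithm and the randomization.

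Iteration (3) has the heavy-ball form: each step combines the gradient with the previous step. With constant coefficients, such methods do not accelerate on the class of smooth strongly convex functions [9]. Acceleration is known for a Polyak-type rule on quadratics [8], and after a transient for certain other functions [27]. We know of no earlier global accelerated bound beyond quadratics for a method of this form that uses no Lipschitz constant.

**Notation:** Norms are Euclidean, or the induced operator norms. The Hessian of $F$ is $F''$, and the Jacobian of $f$ is $J$. We write $F_k:=F(x^k)$ and $\nabla F_k:=\nabla F(x^k)$. Given a point $x^*$, put

$$R:=\|x^0-x^*\|,\qquad X_0:=\{x:\|x-x^*\|\le R\}.$$

In §§ 2–4 the letter $C$ denotes constants that depend only on $\nu$.

## 2 Geometric interpretation of the barrier method

The point $x^{k+1}$ is the projection of $x^k$ on the hyperplane $p^k\cdot(x^k-x)=1$. The number

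$$c_k:=p^k\cdot(x^k-x^*)$$

tells how many step lengths $x^*$ lies ahead of $x^k$ in the direction of the step. For any choice of the powers, (3) gives, with $c_{-1}:=1$,

$$c_k=\alpha_k(c_{k-1}-1)+\nu_k\frac{\nabla F_k\cdot(x^k-x^*)}{F_k}, \tag{6a}$$

$$\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-(2c_k-1)\|h^k\|^2. \tag{6b}$$

**Lemma 1.** *Let $\nu\ge1$, $\delta>0$ and $\varepsilon\ge0$, and assume the cone condition*

$$\nu\,\nabla F(x)\cdot(x-x^*)\ge(1+\delta)F(x)\quad\text{for all }x\in X_0\text{ with }F(x)>\varepsilon. \tag{7}$$

*Let $\alpha_k$ be given by (4), let $\nu_k\ge\nu$, and put $D:=(4\nu+1)R/\delta$. If $F_0,\dots,F_k>\varepsilon$, then $p^k\neq0$ and*

$$\|x^{k+1}-x^*\|<\|x^k-x^*\|,\qquad \|h^k\|=\frac1{\|p^k\|}\le\frac{D}{k+1}. \tag{8}$$

*Proof.* We show by induction that $x^k\in X_0$ and

$$c_k-1\ge\delta\,\frac{k+4\nu+1}{4\nu+1}.$$

By (6a) and (7), $c_k-1\ge\alpha_k(c_{k-1}-1)+\delta\ge\delta k/(4\nu+1)+\delta$, as required. In particular $p^k\ne0$. Now (6b) gives the first inequality in (8), so $x^{k+1}\in X_0$. The second follows from $c_k\le R\|p^k\|$. □

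The main case is $\varepsilon=0$ and $F(x^*)=0$. If $F$ is then convex, (7) holds with $\nu=2$ and $\delta=1$. For the sum of squares of a consistent linear system it holds with $\nu=\delta=1$.

## 3 The barrier method with a variable power

By Lemma 1 the steps have length $O(1/k)$. We now show that $\sqrt{F_k}$ obeys the same bound.

**Theorem 1.** *Let $F\ge0$ belong to $C^2[X_0]$ and satisfy (7). Assume that, for $x,y\in X_0$,*

$$\|\nabla F(x)\|^2\le2LF(x),\qquad\|F''(x)\|\le L, \tag{9a}$$

$$\|F''(x)-F''(y)\|\le M\|x-y\|. \tag{9b}$$

*Let $\{x^k\}$ be generated by (3), (4) and (5). Then, as long as $F_0,\dots,F_k>\varepsilon$:*

*(a) The distances $\|x^k-x^*\|$ decrease strictly.*

*(b) For $k\ge1$, with $D$ as in Lemma 1,*

$$F(x^k)\le C\,\frac{(L+MD)\,D^2}{k^2}. \tag{10}$$

**Note.** The first inequality in (9a) follows from the second if the latter, and $F\ge0$, hold on all of $\mathbb R^n$. The method does not use $L$, $M$, $R$ or $\delta$.

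*Proof.* Claim (a) is contained in Lemma 1. To prove (b), fix $k\ge1$.

**Part 1. Slow indices.** Put

$$A:=\Lambda\,(L+MD),\qquad\lambda:=2\nu,$$

where $\Lambda\ge1$ is a large number depending only on $\nu$. The constants $C$ in Parts 1–3 do not depend on $\Lambda$.

Call an index $i$ with $1\le i\le k$ *slow* if $F_i\ge A\|h^{i-1}\|^2$. The index $0$ is not slow. For slow $i$, (8) and (9a) give

$$\frac{\|h^{i-1}\|\,\|\nabla F_i\|}{F_i}\le\sqrt{\frac{2L}{A}},\qquad \frac{M\|h^{i-1}\|^3}{F_i}\le\frac1{\Lambda\,i}. \tag{11}$$

In Parts 2–3 we attach to each slow index a number $\mathcal E_i$ such that

$$\bigl|\mathcal E_i-\log\bigl(F_i^{\lambda}\,\|p^{i-1}\|\bigr)\bigr|\le C, \tag{12a}$$

and, if $i+1$ is also slow,

$$\mathcal E_{i+1}\le\mathcal E_i+\log\alpha_{i+1}+\frac1{i+1}+\frac Ck. \tag{12b}$$

The last term of (12b) is needed only in § 4.

**Part 2. The change of direction.** For slow $i$ define

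$$\Phi_i^-:=F_i-\frac{\nabla F_i\cdot h^{i-1}}{2\alpha_i},\qquad \Phi_i^+:=F_i+\frac{\nabla F_i\cdot h^i}2,$$

$$\mathcal E_i:=\log\|\alpha_ip^{i-1}\|+\lambda\log\Phi_i^-.$$

Write $\bar p:=\alpha_ip^{i-1}$, and put

$$w:=\frac{\bar p}{\|\bar p\|},\qquad u:=\frac{\nabla F_i}{F_i\|\bar p\|},\qquad \xi:=1+\frac{u\cdot w}2,\qquad s:=\|w+\nu_iu\|^2.$$

Since $\alpha_i\ge1/(4\nu+1)$, (11) gives $\|u\|\le C/\sqrt\Lambda$. As $\Phi_i^-=\xi F_i$, (12a) holds for large $\Lambda$. We claim that

$$\log\|p^i\|+\lambda\log\Phi_i^+\le\mathcal E_i. \tag{13}$$

We have $p^i=\|\bar p\|(w+\nu_iu)$ and

$$s-1=\nu_i\|u\|^2(\nu_i-t),\qquad t:=-\frac{2\,u\cdot w}{\|u\|^2}. \tag{14}$$

Here $u\ne0$ by (7). Hence

$$\frac{s\,\Phi_i^+}{F_i}=s-\frac{u\cdot(w+\nu_iu)}2=\xi+\Bigl(1-\frac1{2\nu_i}\Bigr)(s-1),$$

which is positive for large $\Lambda$. With $\beta:=1-1/(2\lambda)=1-1/(4\nu)$, inequality (13) is therefore equivalent to

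$$\Bigl(1-\frac1{2\nu_i}\Bigr)(s-1)\le\xi\,(s^\beta-1). \tag{15}$$

This is trivial if $s=1$. Otherwise, $\xi(s^\beta-1)/(s-1)$ tends to $\beta$ as $u\to0$. For large $\Lambda$ it thus lies between $1-1/(2\nu)$ and $1-1/(6\nu)$.

By (5), $\nu_i$ is the point of $[\nu,3\nu]$ nearest to $t$. So (14) shows that $\nu_i=\nu$ if $s>1$, and $\nu_i=3\nu$ if $s<1$. In both cases (15) follows.

**Part 3. Proof of (12b).** Let $i$ and $i+1$ be slow. By (9b), the trapezoidal rule on the segment $[x^i,x^{i+1}]$ gives

$$\Bigl|F_{i+1}-F_i-\tfrac12(\nabla F_i+\nabla F_{i+1})\cdot h^i\Bigr|\le\frac M{12}\|h^i\|^3.$$

(This rule is used for heavy-ball methods in [20].) Since $1/\alpha_{i+1}=1+4\nu/(i+1)$, we get from (11)

$$|\Phi_{i+1}^--\Phi_i^+|\le\frac M{12}\|h^i\|^3+\frac{2\nu}{i+1}\|h^i\|\,\|\nabla F_{i+1}\|\le\frac C{\sqrt\Lambda}\,\frac{F_{i+1}}{i+1}.$$

For large $\Lambda$, both $\Phi^-_{i+1}$ and $\Phi_i^+$ are at least $F_{i+1}/2$, and

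$$\lambda\log\bigl(\Phi_{i+1}^-/\Phi_i^+\bigr)\le\frac1{i+1}.$$

Together with (13), this proves (12b).

**Part 4. Proof of (10).** This part uses only (8), (9a), (12), $\nu_i\le3\nu$, $1\le\lambda\le2\nu$ and $A\ge\Lambda L$.

If $k$ is not slow, then $F_k\le AD^2/k^2$ by (8). Otherwise let $j<k$ be the last index that is not slow. By (3a) and (9a),

$$\sqrt{F_j}\,\|p^j\|\le\sqrt A+3\nu\sqrt{2L}.$$

By (9a), $\sqrt F$ is Lipschitz on $X_0$ with constant $\sqrt{L/2}$. Since $\|h^j\|\,\|p^j\|=1$, it follows for large $\Lambda$ that $\sqrt{F_{j+1}}\,\|p^j\|\le2\sqrt A$. Therefore, by (8),

$$F_{j+1}^\lambda\|p^j\|\le(4A)^\lambda\|h^j\|^{2\lambda-1}\le(4A)^\lambda\Bigl(\frac D{j+1}\Bigr)^{2\lambda-1}. \tag{16}$$

Sum (12b) over $i=j+1,\dots,k-1$. Using $\log\alpha_l\le-4\nu/l+8\nu^2/l^2$ and $4\nu\ge2\lambda$, we obtain

$$\mathcal E_k\le\mathcal E_{j+1}-(2\lambda-1)\log\frac k{j+1}+C.$$

By (12a) and (16),

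$$F_k^\lambda\,\|p^{k-1}\|\le CA^\lambda(D/k)^{2\lambda-1}.$$

Finally $\|p^{k-1}\|\ge k/D$, so $F_k\le CAD^2/k^2$. □

**Corollary 1.** *Let the assumptions of Theorem 1 hold with $\varepsilon=0$, and let $F(x)\ge\mu\|x-x^*\|^2$ on $X_0$, with $\mu>0$. Restart the method whenever $F$ has been halved. Then each run takes at most $1+C\delta^{-1}\sqrt{(L+MD)/\mu}$ steps.*

*Proof.* By (a), every run starts at a point $x\in X_0$, where $\|x-x^*\|^2\le F(x)/\mu$. Apply (10) to that run. □

## 4 The barrier method with a constant power

We return to the constant power of [18]. Inequality (13) may now fail, and a more accurate function $\mathcal E$ is needed.

**Theorem 2.** *Let $F$ be as in Theorem 1, and let $\{x^k\}$ be generated by (3) and (4) with $\nu_k=\nu$. Then, as long as $F_0,\dots,F_k>\varepsilon$, the distances $\|x^k-x^*\|$ decrease strictly and, for $k\ge1$,*

$$F(x^k)\le C\,\frac{\bigl(L\log^2(2k)+MD\bigr)D^2}{k^2}. \tag{17}$$

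The proof rests on the following observation. For $\alpha_k=1$, iteration (3) is the symplectic Euler method, with step size 1, for the Hamiltonian $\log\|p\|+\nu\log F(x)$. Related Hamiltonians are used for optimization in [6], and symplectic integrators in [3]. The next lemma adapts the classical construction of a modified Hamiltonian, see [1]. We prove it because its constants must not depend on $n$ or on the scales of $x$ and $p$.

Let $q$ be a quadratic polynomial, and let $q(x)>0$ and $p\ne0$. The *data* of the triple $(x,p,q)$ are

$$w:=\frac p{\|p\|},\qquad u:=\frac{\nabla q(x)}{q(x)\|p\|},\qquad U:=\frac{q''}{q(x)\|p\|^2}.$$

One step for $q$ leads to

$$p':=p+\nu\frac{\nabla q(x)}{q(x)},\qquad x':=x-\frac{p'}{\|p'\|^2}. \tag{18}$$

**Lemma 2.** *There is a $\gamma>0$, depending only on $\nu$, with the following property. For every integer $N\ge2$ there is a function $\Gamma(w,u,U)$, with $\Gamma(w,0,0)=0$, such that for data satisfying*

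$$\|u\|\le\gamma/N,\qquad\|U\|\le(\gamma/N)^2 \tag{19}$$

*we have:*

*(a) $\Gamma$ is Lipschitz in $(u,U)$ with constant $C$.*

*(b) The function $\mathcal E(x,p,q):=\log\|p\|+\nu\log q(x)+\Gamma(w,u,U)$ satisfies*

$$|\mathcal E(x',p',q)-\mathcal E(x,p,q)|\le C\,2^{-N}.$$

*Proof.*

**Part 1. The formal series.** Put $K(p):=\frac12\log(p\cdot p)$ and $V(x):=\nu\log q(x)$, and

$$\{P,Q\}:=\nabla_xP\cdot\nabla_pQ-\nabla_pP\cdot\nabla_xQ,\qquad \partial_P:=\{P,\cdot\,\}.$$

Let $T_t$ be the map that first replaces $p$ by $p+t\nabla V(x)$, and then $x$ by $x-t\nabla K(p)$. Thus $T_1$ is (18). The Taylor series in $t$ of $Q\circ T_t$ is $e^{t\partial_V}e^{t\partial_K}Q$.

Since $[\partial_P,\partial_Q]=\partial_{\{P,Q\}}$, the Campbell–Hausdorff formula [17, Ch. V] gives the formal identity

$$e^{t\partial_V}e^{t\partial_K}=e^{\partial_H},\qquad H=\sum_{j\ge1}t^jH_j,\qquad H_1=K+V,\quad H_2=\tfrac12\nabla V\cdot\nabla K.$$

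In Dynkin's form of the formula, $jH_j$ is obtained from the degree $j$ part of $\log(e^Xe^Y)$ by replacing each word in $X,Y$ with the corresponding nested bracket of $V,K$. The absolute values of the coefficients of these words add up to at most the $j$th Taylor coefficient of $-\log(2-e^{2t})$. Evaluating at $t=\frac14$, we see that for $j\ge2$, $H_j$ is a combination of nested brackets of length $j$ whose coefficients have absolute sum at most $4^j$.

As $\{H,H\}=0$, the truncation $H^N_t:=\sum_{j\le N}t^{j-1}H_j$ satisfies

$$H^N_t\circ T_t-H^N_t=O(t^N)\qquad(t\to0). \tag{20}$$

Define $\mathcal E:=H^N_1$ and $\Gamma:=H_2+\dots+H_N$.

**Part 2. Scaling.** Let $t_0:=\gamma/N$. Introduce coordinates $(y,v)$ by writing the position as $x+y/(t_0\|p\|)$ and the momentum as $\|p\|v$. Each bracket acquires a factor $t_0$, so that $T_1$ becomes $T_{t_0}$ and $H_1^N$ becomes $H^N_{t_0}$. Up to additive constants,

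$$K=\tfrac12\log(v\cdot v),\qquad V=\nu\log\bigl(1+\hat u\cdot y+\tfrac12\,y\cdot\hat Uy\bigr),$$

where $\hat u:=u/t_0$ and $\hat U:=U/t_0^2$. With the $H_j$ now computed in these coordinates,

$$\Gamma=\frac\nu2\,u\cdot w+\sum_{j=3}^Nt_0^{\,j-1}H_j(0,w). \tag{21}$$

So $\Gamma$ depends only on the data, and vanishes when $u=0$ and $U=0$.

**Part 3. Estimates.** Let $\hat u$ and the symmetric matrix $\hat U$ be complex, of norm at most $2$, and extend the dot product bilinearly. Let $\Omega_r$ be the complex domain $\|y\|\le r$, $\|v-w\|\le r$. On $\Omega_{1/5}$ the arguments of both logarithms are within $\frac12$ of $1$. So $K$, $V$ and their gradients are holomorphic there, and bounded by some $C_0=C_0(\nu)$.

Each of $\partial_K$ and $\partial_V$ is a derivative along one vector of norm at most $C_0$. By Cauchy's estimate in one complex variable, it multiplies the supremum of a function by at most $C_0/r'$ if the radius of the domain is reduced by $r'$. Taking $r'=1/(10(j-1))$ at each of $j-1$ stages, we get

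$$|H_j|\le(C_1j)^{j-1}\quad\text{on }\Omega_{1/10},\qquad j\ge2,$$

with $C_1=C_1(\nu)$. Choose $\gamma\le\min\{1,\ 1/(4C_1),\ 1/(20C_0)\}$.

The sum in (21) is then bounded by $\sum_{j\ge3}(C_1jt_0)^2\,2^{3-j}\le Ct_0^2$. It is holomorphic in $(\hat u,\hat U)$. By Cauchy's estimate it has Lipschitz constant $Ct_0^2$ on the set $\|\hat u\|,\|\hat U\|\le1$. This proves (a).

For complex $|t|\le2t_0$, the point $T_t(0,w)$ lies in $\Omega_{1/10}$. Hence

$$\varphi(t):=H_t^N\bigl(T_t(0,w)\bigr)-H_t^N(0,w)$$

is holomorphic and bounded by $C$ on this disc. By (20) and the Schwarz lemma, $|\varphi(t_0)|\le C2^{-N}$, which is (b). □

*Proof of Theorem 2.* Monotonicity is contained in Lemma 1. Fix $k$, and put

$$N:=\lceil\log_2k\rceil+2,\qquad A:=\Lambda\,(LN^2+MD),\qquad\lambda:=\nu.$$

Parts 1 and 4 of the proof of Theorem 1 apply unchanged. It remains to establish (12).

Let $q_i$ be the Taylor polynomial of degree 2 of $F$ at $x^i$. For slow $i$ put

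$$\mathcal E_i:=\mathcal E(x^i,\alpha_ip^{i-1},q_i).$$

By (9a), (11) and the definition of a slow index, the data of this triple satisfy

$$\|u\|\le C\sqrt{L/A},\qquad\|U\|\le CL/A. \tag{22}$$

For large $\Lambda$, (22) implies (19). Lemma 2(a) then gives (12a).

Let $i$ and $i+1$ be slow. The step (18) takes the above triple exactly to $(x^{i+1},p^i,q_i)$. By Lemma 2(b), this changes $\mathcal E$ by at most $C/k$.

Next replace $q_i$ by $q_{i+1}$. Put $e:=M\|h^i\|^3/F_{i+1}$, which is at most $1/(\Lambda(i+1))$ by (11). By (9b), each of

$$|q_i(x^{i+1})-F_{i+1}|,\qquad\|h^i\|\,\|\nabla q_i(x^{i+1})-\nabla F_{i+1}\|,\qquad\|h^i\|^2\|q_i''-q_{i+1}''\|$$

is at most $eF_{i+1}$. The data of $(x^{i+1},p^i,q_{i+1})$ satisfy (22) because $i+1$ is slow. So do those of $(x^{i+1},p^i,q_i)$, since

$$q_i(x^{i+1})\ge F_{i+1}/2,\qquad\|\nabla q_i(x^{i+1})-\nabla F_{i+1}\|\le2L\|h^i\|.$$

The two triples have the same $w$, and their values of $u$, $U$ and $\log q(x^{i+1})$ differ by at most $Ce$. By Lemma 2(a), $\mathcal E$ changes by at most $Ce$.

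Finally replace $p^i$ by $\alpha_{i+1}p^i$. This adds $\log\alpha_{i+1}$ to $\log\|p\|$, preserves $w$, and divides $u$ and $U$ by $\alpha_{i+1}$ and $\alpha_{i+1}^2$. By (22) and Lemma 2(a), $\Gamma$ changes by at most $C/(\sqrt\Lambda\,(i+1))$.

For large $\Lambda$, the three changes together give (12b). □

We do not know whether the logarithm in (17) is necessary.

## 5 The barrier method as a conjugate gradient method

Let $F=\|f\|^2$, and take $\alpha_k=1$ and $\nu_k=\frac12$. The modified function (2) is then $\|f(x)\|/\|x-x^{k-1}\|$. With $f^k:=f(x^k)$, $r_k:=\|f^k\|$ and $J_k:=J(x^k)$, the method reads

$$p^k=p^{k-1}+\frac{J_k^Tf^k}{r_k^2},\qquad x^{k+1}=x^k-\frac{p^k}{\|p^k\|^2}. \tag{23}$$

In terms of $d^k:=r_k^2p^k$, this is

$$d^k=J_k^Tf^k+\frac{r_k^2}{r_{k-1}^2}\,d^{k-1},\qquad x^{k+1}=x^k-\frac{r_k^2}{\|d^k\|^2}\,d^k.$$

For a consistent linear system these are exactly Craig's conjugate gradient iterations [5], and they terminate.

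The classical local theory of nonlinear conjugate gradients relies on periodic restarts [4]. Without restarts, convergence is in general only linear [25]. The next theorem shows that (23) nevertheless keeps the speed it has on linear systems. We know of no earlier result of this kind for an unrestarted method.

**Theorem 3.** *Let $m=n$, $f(x^*)=0$, and $\|J(x)-J(y)\|\le M\|x-y\|$ on $X_0$. Let $J_*:=J(x^*)$ be nonsingular, with condition number $\kappa$ and $d$ distinct singular values. Fix $\rho$ with*

$$\frac{\kappa-1}{\kappa+1}<\rho<1.$$

*There are $\theta_0>0$ and $C_*$, depending only on $\kappa$ and $\rho$, such that if*

$$\theta:=M\,\|J_*^{-1}\|\,\|x^0-x^*\|\le\theta_0,$$

*then the iterations (23) are defined until a zero is reached, and for all $k$:*

*(a) $\|x^{k+1}-x^*\|\le\|x^k-x^*\|$.*

*(b) $\|f(x^k)\|\le C_*\,\rho^k\,\|f(x^0)\|$.*

*(c) $\|f(x^{k+d})\|\le C_d\sqrt\theta\;\|f(x^k)\|$, where $C_d$ depends only on $\kappa$, $\rho$ and $d$.*

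**Note.** For linear $f$, the recurrence (25) below is Ragnisco's discrete Neumann system [26], and $I_k$ in Part 3 is its spectral invariant. Part 4 uses this invariant to confine the spectrum of a tridiagonal matrix. Paige [23] and Greenbaum [10] obtained such confinement, by other means, for the Lanczos process with rounding errors.

*Proof.* Multiplying $f$ by a constant does not change (23), so assume $\|J_*^{-1}\|=1$. The spectrum of $B:=J_*J_*^T$ then lies in $[1,\kappa^2]$. For $\theta\le1$,

$$\tfrac12\|x-x^*\|\le\|f(x)\|\le2\kappa\|x-x^*\|\qquad(x\in X_0).$$

Choose $0<z_-<1$ and $z_+>\kappa^2$ with $\sqrt{z_+/z_-}=(1+\rho)/(1-\rho)$, and put $C_*:=16\kappa^2/(\rho z_-)$.

We prove (a) and (b) by induction. Assume that $x^0,\dots,x^N$ are defined and are not zeros, that their distances to $x^*$ do not increase, and that they satisfy (b). Put $\epsilon_k:=M\|x^k-x^*\|$ and $\epsilon_{-1}:=\epsilon_0$. Then $\epsilon_k\le4\kappa C_*\theta\rho^k$ for $0\le k\le N$, so

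$$S:=\sum_{k=-1}^N\epsilon_k=O(\theta).$$

Here, and in Parts 1–4, implied constants depend only on $\kappa$ and $\rho$. In particular they do not depend on $N$. We take $\theta_0$ so small that $S\le\frac19$.

**Part 1. Proof of (a).** By (6a),

$$c_k-c_{k-1}=\frac{f^k\cdot\bigl(J_k(x^k-x^*)-f^k\bigr)}{r_k^2},$$

which has modulus at most $\epsilon_k$. Hence $c_k\ge1-S\ge\frac12$ for $k\le N$. So $x^{N+1}$ is defined, and (a) follows from (6b). Moreover,

$$r_k\|p^k\|\ge\frac{r_k\,c_k}{\|x^k-x^*\|}\ge\frac14. \tag{24}$$

If $f^{N+1}=0$, (b) is trivial. Assume from now on that $f^{N+1}\ne0$.

**Part 2. A three-term recurrence.** Let $u^k:=f^k/r_k$. For $0\le k\le N$ put

$$a_k:=r_kr_{k+1}\|p^k\|^2,\qquad b_k:=r_k^2\bigl(\|p^k\|^2+\|p^{k-1}\|^2\bigr),\qquad E_k:=a_k\,u^k\cdot u^{k+1},$$

and let $a_{-1}=E_{-1}=0$. If $\bar J_k$ is the mean of $J$ on $[x^k,x^{k+1}]$, then

$$\|p^k\|^2(f^k-f^{k+1})=\bar J_kp^k.$$

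The matrices $\bar J_k$, $\bar J_{k-1}$ and $J_k$ are within $\epsilon_{k-1}$ of $J_*$. By (23), $r_k(p^k-p^{k-1})=J_k^Tu^k$. Therefore

$$b_ku^k-a_ku^{k+1}-a_{k-1}u^{k-1}=r_k\bigl(\bar J_kp^k-\bar J_{k-1}p^{k-1}\bigr)=Bu^k+e^k, \tag{25}$$

where $\|e^k\|\le\epsilon_{k-1}(2\sqrt{b_k}+\kappa)$. Terms with index $-1$ are zero. Similarly,

$$E_k=r_k^2\|p^k\|^2-f^k\cdot\bar J_kp^k,\qquad E_{k-1}=r_k^2\|p^{k-1}\|^2+f^k\cdot\bar J_{k-1}p^{k-1}.$$

If the means are replaced by $J_k$, both right-hand sides become $Y_k:=r_k^2\,p^k\cdot p^{k-1}$. So $E_k$ and $E_{k-1}$ are within $2\epsilon_{k-1}\sqrt{b_k}$ of $Y_k$.

With $b:=\max_{k\le N}b_k$, it follows that $|Y_k|\le4S\sqrt b$. Since $b_k=\|J_k^Tu^k\|^2+2Y_k$, we get

$$b\le(\kappa+S)^2+8S\sqrt b,$$

and so $\sqrt b\le\kappa+9S\le2\kappa$. Also $r_{k+1}\|p^k\|\le r_k\|p^k\|+\|\bar J_k\|\le4\kappa$. Altogether,

$$a_k\le8\kappa^2,\qquad b_k\le4\kappa^2,\qquad\|e^k\|+|E_k-E_{k-1}|\le13\kappa\,\epsilon_{k-1}. \tag{26}$$

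**Part 3. An almost conserved quantity.** Let $z=z_\pm$, or let $z$ be complex with $|z|=17\kappa^2$. Define the bilinear form $[u,v]:=u\cdot(B-z)^{-1}v$, and put

$$G_k:=[u^k,u^k],\qquad W_k:=a_k[u^k,u^{k+1}],\qquad I_k:=W_k(1+W_k)-a_k^2G_kG_{k+1},$$

with $W_{-1}=I_{-1}=0$. Write $v:=a_ku^{k+1}$ and $w:=a_{k-1}u^{k-1}$. By (25),

$$v+w=(b_k-z)u^k-(B-z)u^k-e^k.$$

Applying $[u^k,\cdot\,]$ and $[v-w,\cdot\,]$ gives

$$1+W_k+W_{k-1}=(b_k-z)G_k-[u^k,e^k], \tag{27}$$

$$[v,v]-[w,w]=(b_k-z)(W_k-W_{k-1})-(E_k-E_{k-1})-[v-w,e^k].$$

Substitute these into

$$I_k-I_{k-1}=(W_k-W_{k-1})(1+W_k+W_{k-1})-G_k\bigl([v,v]-[w,w]\bigr).$$

The terms containing $b_k-z$ cancel, leaving

$$I_k-I_{k-1}=G_k\bigl(E_k-E_{k-1}+[v-w,e^k]\bigr)-(W_k-W_{k-1})[u^k,e^k].$$

By (26) this is $O(\epsilon_{k-1})$. Hence

$$I_k=O(\theta)\qquad(k\le N). \tag{28}$$

**Part 4. Proof of (b).** For $z=z_\pm$ the form is definite. Therefore $\sigma_k:=a_k\sqrt{G_kG_{k+1}}$ satisfies $|W_k|\le\sigma_k=O(1)$. Put $\sigma_{-1}:=0$.

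For small $\theta_0$, (28) gives $W_k=I_k+\sigma_k^2-W_k^2\ge I_k\ge-\frac18$. Hence

$$\tfrac12+W_k=\sqrt{\sigma_k^2+\tfrac14+I_k}\ \ge\ \sigma_k+c\qquad(-1\le k\le N),$$

with $c>0$ depending only on $\kappa$ and $\rho$. For small $\theta_0$, (27) now yields

$$(b_k-z)G_k\ge\sigma_k+\sigma_{k-1}. \tag{29}$$

Let $T$ be the symmetric tridiagonal matrix with diagonal $b_0,\dots,b_N$ and off-diagonal $-a_0,\dots,-a_{N-1}$. For real numbers $y_k$,

$$2a_k|y_ky_{k+1}|\le\sigma_k\Bigl(\frac{y_k^2}{|G_k|}+\frac{y_{k+1}^2}{|G_{k+1}|}\Bigr).$$

Since $G_k>0$ at $z_-$ and $G_k<0$ at $z_+$, (29) shows that $T-z_-$ and $z_+-T$ are positive semidefinite.

By the definitions, $b_k/r_k=a_k/r_{k+1}+a_{k-1}/r_{k-1}$. So $T$ maps the vector $(1/r_0,\dots,1/r_N)$ to $(0,\dots,0,a_N/r_{N+1})$, and

$$r_{N+1}=a_N\,(T^{-1})_{0N}\;r_0.$$

We bound this entry as in [7]. Let $P$ be the Chebyshev polynomial of degree $N$ for $[z_-,z_+]$, normalized by $P(0)=1$. Then $|P|\le2\rho^N$ on that interval. The matrix $T^{-1}-T^{-1}P(T)$ is a polynomial in $T$ of degree less than $N$, so its $(0,N)$ entry is zero. Thus $|(T^{-1})_{0N}|\le2\rho^N/z_-$, and by (26),

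$$r_{N+1}\le C_*\rho^{N+1}r_0.$$

This completes the induction.

**Part 5. Proof of (c).** Assume $f^{k+d}\ne0$, and take $N=k+d-1$. Implied constants may now depend on $d$. For $|z|\ge17\kappa^2$ we have $|W_j|\le\frac12$ and $|zG_j+1|\le\frac1{16}$. Put

$$m_j:=\frac{W_j}{G_j},\qquad\tilde m_j:=\frac{a_j^2G_{j+1}}{1+W_j}.$$

On the circle $|z|=17\kappa^2$, (28) gives $m_j=\tilde m_j+O(\theta)$. For $j<N$, (27) gives

$$\tilde m_j\,(b_{j+1}-z-m_{j+1})=a_j^2+O(\theta).$$

Hence, on the circle,

$$m_jm_{j+1}=(b_{j+1}-z)\,m_j-a_j^2+O(\theta). \tag{30}$$

Let $\chi$ be the minimal polynomial of $B$, which is monic of degree $d$. Put $\Pi_i:=\chi\,G_k\,m_k\cdots m_{k+i-1}$. Both $\Pi_0=\chi G_k$ and $\Pi_1=\chi W_k$ are polynomials. By (30),

$$\Pi_{i+1}=(b_{k+i}-z)\,\Pi_i-a_{k+i-1}^2\,\Pi_{i-1}+O(\theta)\qquad(1\le i<d).$$

So $\Pi_d$ is within $O(\theta)$ of a polynomial on the circle, and its integral over the circle is $O(\theta)$.

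The same then holds for the integral of $\chi G_k\tilde m_k\cdots\tilde m_{k+d-1}$. This function is holomorphic outside the circle, and its expansion at infinity begins with $\pm a_k^2\cdots a_{k+d-1}^2\,z^{-1}$. Therefore

$$a_k\cdots a_{k+d-1}=O(\sqrt\theta).$$

By (24), $r_{j+1}/r_j=a_j/(r_j\|p^j\|)^2\le16a_j$, and (c) follows. □

## 6 Systems of equations

Theorems 1–2 require no lower bound on the singular values of the Jacobian. They therefore apply to discretized ill-posed problems, with exact or noisy data.

**Corollary 2.** *Let $f:\mathbb R^n\to\mathbb R^m$ belong to $C^3[X_0]$, and let $\|f(x^*)\|\le\omega$, where $\omega\ge0$. Assume the tangential cone condition*

$$\|f(x)-f(x^*)-J(x)(x-x^*)\|\le\eta\,\|f(x)-f(x^*)\|\qquad(x\in X_0), \tag{31}$$

*with $\eta<\frac12$. Fix $\tau>2(1+\eta)/(1-2\eta)$. Apply (3)–(5) with $\nu=1$ to $F=\|f\|^2$, and stop as soon as $\|f(x^k)\|\le\tau\omega$. Until then $\|x^k-x^*\|$ decreases, and*

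$$\|f(x^k)\|\le C'/k\qquad(k\ge1).$$

*Here $C'$ depends only on $\eta$, $\tau$, $R$, and bounds for $f$ and its first three derivatives on $X_0$. With $\nu_k=1$ in place of (5), the bound is $C'\log(2k)/k$.*

*Proof.* By (31), $\|f(x)-J(x)(x-x^*)\|\le\eta\|f(x)\|+(1+\eta)\omega$. If $\|f(x)\|>\tau\omega$, it follows that

$$\nabla F(x)\cdot(x-x^*)=2f(x)\cdot J(x)(x-x^*)\ge2\Bigl(1-\eta-\frac{1+\eta}\tau\Bigr)F(x).$$

This is (7) with $\nu=1$, $\varepsilon=\tau^2\omega^2$ and $\delta=1-2\eta-2(1+\eta)/\tau>0$. Condition (9) follows from $\|\nabla F\|^2\le4\|J\|^2F$ and the bounds on the derivatives. Apply Theorems 1 and 2. □

For noise level $\omega>0$, the method thus stops after $O(1/\omega)$ steps. The restrictions on $\eta$ and $\tau$ are those of the Landweber theory [13], which needs less smoothness and gives $O(1/\omega^2)$ steps. Momentum methods are known to converge under conditions of this type [16], but we know of no accelerated bound for them there. The Newton–CG method of [12] uses inner iterations instead.

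**Example 1.** The convergence in Theorem 3 need not be superlinear. Let $n=1$, $f(x)=x+x^2$, $x^*=0$, and start at a point $x^0>0$. By (6a),

$$c_k=1+\sum_{i\le k}\frac{x^i}{1+x^i}.$$

The iterates stay positive, and for all $k$,

$$\frac{x^{k+1}}{x^k}=1-\frac1{c_k}\ge\frac{x^0}{1+2x^0}.$$

Here the superscripts on $x^0,x^i,x^k$ are iteration indices. □

**Example 2. (Intersection of spheres)** Consider $m$ spheres through a point $x^*$, whose centers $a^i$ do not all lie in a hyperplane. Taking $x^*$ as the origin, their equations are

$$f_i(x):=\|x\|^2-2a^i\cdot x=0,\qquad i=1,\dots,m.$$

The sum of squares can have local minima that are not zeros. *Nevertheless, from every initial point, the iterations (23) reach $x^*$ or converge to it at a geometric rate, unless some $p^k$ vanishes.*

Suppose that all iterates are defined and nonzero. For $k\ge1$, (23) says that $x^k$ is a critical point of

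$$\frac{\|f(x)\|}{\|x-x^{k-1}\|\,\|x-x^{k+1}\|}. \tag{32}$$

Under the inversion $y=x/\|x\|^2$ we have $\|x-x'\|=\|x\|\,\|x'\|\,\|y-y'\|$ and $f(x)=\|x\|^2\tilde f(y)$, where $\tilde f_i(y):=1-2a^i\cdot y$. So (32) keeps its form, up to a constant factor. Hence the inverted points $y^k$ satisfy (23), for $k\ge1$, for the affine map $\tilde f$.

By the assumption on the centers, $\tilde f$ has no zero and its Jacobian $\tilde J$ is injective. If $\bar y$ is the least-squares solution, then

$$\|\tilde f(y)\|^2=\|\tilde J(y-\bar y)\|^2+q_0,\qquad q_0>0.$$

Apply (6) to the sequence $y^k$, with $\bar y$ in place of $x^*$. This gives

$$c_k=c_{k-1}-\frac{q_0}{\|\tilde f(y^k)\|^2}.$$

If $c_k\ge\frac12$ for all $k$, then the $y^k$ are bounded by (6b), and $c_k\to-\infty$, a contradiction. So $c_k\le c_{k_0}<\frac12$ from some index $k_0$ on.

For an affine map, the identities in Part 2 of the proof of Theorem 3 give $E_k=Y_k=E_{k-1}$ for $k\ge1$. Hence $b_k$ is bounded, and $\|y^{k+1}-y^k\|$ is at least a fixed multiple of $\|\tilde f(y^k)\|$. By (6b), $\|y^k-\bar y\|$ then grows geometrically. Thus $\|x^k\|=1/\|y^k\|$ tends to zero at a geometric rate. □
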